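# Polynomial-Time Minimax Rates for Learning the Noise Distribution in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an efficient algorithm can learn the noise distribution of a linear model from $n$ observations with $p$ Gaussian covariates, when $p$ grows polynomially with $n$. Residuals blur the noise at scale $\sqrt{p/n}$. We show that very little of this loss can be recovered in polynomial time. The proof is a reduction from continuous learning with errors (CLWE) that plants the CLWE labels in the residuals of a ridge fit. Worst-case hardness of lattice problems then fixes the optimal exponent. If CLWE is exponentially hard, the optimal polynomial-time rate is exactly $\sqrt{p/(n\log n)}$, both in Wasserstein distance and, for bounded densities, in Kolmogorov distance. A debiased residual estimator attains this rate. Exhaustive search is polynomially more accurate in Wasserstein distance when $p/n$ is polynomially small, so the barrier is computational. The reduction also shows that regression with an $\alpha$-fraction of nearly noiseless responses requires $p^{1-o(1)}/\alpha^2$ samples in polynomial time. The earlier evidence for this problem was a statistical query bound of order $\sqrt p/\alpha^2$.

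## 1 Introduction

Prediction intervals, the residual bootstrap and likelihood-based refinements of least squares all need an estimate of the distribution of the regression noise. The available proxies for the noise are residuals. They also contain the error of the fitted model, and this error grows with the number of covariates.

The effect on the empirical distribution of residuals is classical. With $n$ observations and $p$ covariates, it lies within Wasserstein distance $O(\sqrt{p/n})$ of the empirical distribution of the noise (Bickel and Freedman, 1983; see Lopes, 2014, for ridge residuals). If the noise density is smooth, its bias is of order $p/n$ (Portnoy, 1986; Mammen, 1996). El Karoui and Purdom (2018) showed that the distortion breaks the residual bootstrap when $p$ is proportional to $n$, and proposed removing it by deconvolution. These works analyze particular procedures. They leave open what the best efficient procedure can achieve, and in particular whether it can avoid the scale $\sqrt{p/n}$ without smoothness assumptions.

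A separate literature derives hardness of learning from CLWE, a problem introduced by Bruna et al. (2021). Its applications include Gaussian mixtures (Bruna et al., 2021; Gupte et al., 2022), periodic neurons (Song et al., 2021), agnostic learning (Tiegel, 2023; Diakonikolas et al., 2023) and sparse regression (Gupte et al., 2024). For dense linear regression with independent noise, the closest result we know is the statistical query bound of Diakonikolas et al. (2025), which uses discrete Gaussian noise as the hard instance.

To see the difficulty, let $Y=X^\top\theta+\varepsilon$, with $X\sim N(0,I_p)$ independent of $\varepsilon$. A held-out residual equals
$$
Y-X^\top\widehat\theta=\varepsilon+X^\top(\theta-\widehat\theta).
$$
For least squares, the last term is Gaussian with standard deviation of order $\sqrt{p/n}$. It hides any finer structure in the law of $\varepsilon$, such as a periodic ripple in its density. The ripple is still present in the data, and it reappears if the right coefficient vector is subtracted. Finding that vector resembles CLWE, where a linear form is observed with noise and modulo one.

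The direct reduction gives nothing, however. It lifts each CLWE label to a real response under a Gaussian envelope. In a regression model this envelope is centered at the unknown linear form, whereas the reduction can only center it at zero. The discrepancy accumulates over the $n$ observations. It is negligible only for ripples of period below $n^{-1/2}$, which is already the sampling error of an empirical distribution.

We instead use the lifted labels as the *residuals* of a ridge fit, and recover the responses by adding a correction that is linear in those residuals. The CLWE secret then becomes the estimation error of the ridge fit. The correction removes the dependence between noise and covariates, and it does not involve the secret. This gains a factor $\sqrt p$ in the period, which makes the lower bound sharp.

**Contributions.** We give a reduction from CLWE to linear regression with i.i.d. noise independent of a Gaussian design. We deduce lower bounds for every polynomial-time estimator of the noise distribution. Under exponential hardness of CLWE, we match them up to constants with a debiased estimator. For completely arbitrary noise, we determine the Kolmogorov rate within a factor $\sqrt{\log n}$. Finally, we obtain the optimal exponents of both $p$ and $\alpha$ for polynomial-time regression with an $\alpha$-fraction of nearly noiseless responses.

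**Outline.** Section 2 states the model and the hardness assumptions. Section 3 gives the reduction and its consequences, Section 4 gives the estimators, and Section 5 records what remains open. All proofs are in the appendix.

## 2 Problem Setup

We observe $n$ independent pairs $(X_i,Y_i)$ from the law $P_{\theta,F}$ defined by
$$
Y=X^\top\theta+\varepsilon,\qquad X\sim N(0,I_p),\qquad \varepsilon\sim F\ \text{ independent of }X.
$$
Both $\theta\in\mathbb R^p$ and the distribution function $F$ are unknown. The Wasserstein and Kolmogorov losses are
$$
d_W(\widehat F,F)=\int_{\mathbb R}|\widehat F-F|,\qquad d_K(\widehat F,F)=\sup_t|\widehat F(t)-F(t)|.
$$
Let $\mathcal F$ be the class of laws with $\mathbb E\varepsilon^4\le4$. Let $\mathcal F_b\subset\mathcal F$ consist of those with a density bounded by $2$.

A *polynomial-time estimator* is a randomized algorithm that, given the sample and a point $t$, returns $\widehat F(t)\in[0,1]$ in time polynomial in $n$. The same random seed is used for all $t$. We do not require $\widehat F$ to be monotone. As is customary for CLWE, we describe algorithms in exact arithmetic, with real numbers understood to be carried to polynomially many bits.

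In the problem $\mathrm{CLWE}(k,\beta)$, a unit vector $u\in\mathbb R^k$ is drawn uniformly, and the algorithm receives independent samples
$$
(W,z),\qquad W\sim N(0,I_k),\qquad z=\sqrt k\,u^\top W+e\pmod 1 .
$$
The noise $e$ is independent of $(u,W)$. It is $N(0,\beta^2)$ in the *planted* case and uniform on $[0,1)$ in the *null* case. An algorithm *solves* the problem if its acceptance probabilities in the two cases differ by at least $1/4$ for all large $k$.

**Assumption 1 (Polynomial hardness).** For every integer $c\ge0$, no randomized algorithm solves $\mathrm{CLWE}(k,k^{-c}/10)$ in time polynomial in $k$.

**Assumption 2 (Exponential hardness).** For some $c_0>0$, no randomized algorithm solves $\mathrm{CLWE}(k,1/10)$ in time $2^{c_0k}$.

**What supports these assumptions?** Bruna et al. (2021, Corollary 3.2) give a polynomial-time quantum reduction to CLWE from the worst-case lattice problems GapSVP and SIVP in dimension $k$, with polynomial approximation factors. In their normalization, it applies when the frequency is at least $2\sqrt k$, the noise width lies in $(0,1)$, and their ratio is polynomially bounded. Our parameters correspond to frequency $\sqrt{2\pi k}$ and width $\sqrt{2\pi}\beta$. Hence Assumption 1 holds unless those lattice problems have polynomial-time quantum algorithms. Assumption 2 is a stronger conjecture about running time, and we know of no $2^{o(k)}$-time algorithm. We use it only to identify the logarithmic factor.

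## 3 Residual Reduction

Let $\varphi_\rho$ be the $N(0,\rho^2)$ density, and let $\Theta_\rho(x)=\sum_{j\in\mathbb Z}\varphi_\rho(x+j)$. The CLWE noise modulo one has a periodic density $q$, with $q=\Theta_\beta$ in the planted case and $q\equiv1$ in the null case. Let $F_{\sigma,q}$ be the law with density
$$
\varphi_\sigma(x)q(x)/Z_q,\qquad Z_q=\int\varphi_\sigma q .
$$
This is $N(0,\sigma^2)$ in the null case. In the planted case it is a Gaussian with a ripple of period one.

**Intuition about the correction.** Let $\mathbf X$ be the $n\times p$ design matrix and $M=I_n+\mathbf X\mathbf X^\top/n$. Ridge regression with penalty $n\|\theta\|^2$ has residual vector $R=M^{-1}\mathbf Y$ and estimate $\mathbf X^\top R/n$. If $S$ denotes its estimation error, then
$$
\theta=S+\mathbf X^\top R/n,\qquad \boldsymbol\varepsilon=R-\mathbf XS,\qquad \mathbf Y=MR. \tag{1}
$$
Under Gaussian noise and the matching Gaussian prior, $S$ and $R$ are independent. Multiplying the noise density by $q$ multiplies their joint density by $\prod_iq(R_i-X_i^\top S)$. This factor is the likelihood of CLWE labels $R\bmod1$ with secret $S$. We can therefore generate $R$ from the labels without knowing $S$, and output $MR$.

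### 3.1 Reduction and lower bound

**Theorem 1 (From CLWE to linear regression).** *Let $\log n\le k<p\le n$, $\beta>0$ and $\sigma\ge7\sqrt{kn/p}$. There is a randomized algorithm, running in time polynomial in $n$ and $\sigma$, that maps $n$ samples of $\mathrm{CLWE}(k,\beta)$ to $n$ pairs in $\mathbb R^p\times\mathbb R$. In both the planted and the null case, its output is within total variation distance*
$$
2/n+e^{-p/4}+e^{-n/2}
$$
*of the following law: draw $\theta\sim N(0,\sigma^2I_p/n)$, then draw $n$ independent observations from $P_{\theta,F_{\sigma,q}}$.*

After division by $\sigma$, the two noise laws are at distance of order $1/\sigma$. This gives our main lower bound. We state it for a loss that is at most $\min(d_W,d_K)$.

**Theorem 2 (Computational lower bound).** *Fix $a\in(0,1)$. Let $p=p_n$ be computable in time polynomial in $n$, with $n^a\le p\le n$ for large $n$. Let $\widehat F$ be any polynomial-time estimator. Then, for infinitely many $n$,*
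$$
\sup_{\theta\in\mathbb R^p,\ F\in\mathcal F_b}\ \mathbb P_{\theta,F}\Big(\int_0^1|\widehat F-F|>\Delta_n\Big)>\frac13
$$
*in each of the following cases.*

*(A) Assumption 1 holds and $\Delta_n=n^{-\delta}\sqrt{p/n}$, for any fixed $\delta>0$.*

*(B) Assumption 2 holds and $\Delta_n=c\sqrt{p/(n\log n)}$. Here $c>0$ depends only on $c_0$ and the exponents of the running times.*

The proof uses two known noise laws. One is standard Gaussian, and the other has density at most five times the standard Gaussian density. Neither atoms nor heavy tails are needed.

### 3.2 Regression with oblivious noise

Suppose now that the target is $\theta$, and that $F$ is arbitrary except that $\mathbb P(|\varepsilon|\le\zeta)\ge\alpha$. Convex estimators succeed with order $p/\alpha^2$ samples (Gao and Lafferty, 2020; d'Orsi et al., 2021). For $\zeta=0$, order $p/\alpha$ samples suffice when computation is unrestricted. Diakonikolas et al. (2025) showed that efficient statistical query algorithms for this case need simulation complexity $\widetilde\Omega(\sqrt p/\alpha^2)$, which leaves a factor $\sqrt p$ unexplained. Theorem 1 supplies this factor, for all polynomial-time algorithms, at any inverse-polynomial precision.

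**Corollary 1 (Sample complexity under oblivious noise).** *Suppose Assumption 1 holds. Fix positive rationals $b,b',\delta$, and put $\alpha=p^{-b}$ and $\zeta=p^{-b'}$. Consider either of the following models.*

*(A) $\mathbb P(|\varepsilon|\le\zeta)\ge\alpha$.*

*(B) $\mathbb P(\varepsilon=0)\ge\alpha$, and the responses are rounded down to multiples of $\zeta$.*

*No algorithm that runs in time polynomial in $p$ and uses at most $p^{1-\delta}/\alpha^2$ samples achieves $\mathbb P(\|\widehat\theta-\theta\|\le1/10)\ge2/3$ throughout the model for all large $p$.*

*In model (A), least absolute deviations achieves $\mathbb P(\|\widehat\theta-\theta\|\le\zeta)\ge2/3$ with $Cp/\alpha^2$ samples, where $C$ is an absolute constant.*

## 4 Matching Estimators

### 4.1 Debiased residual estimator

Split the data into two folds of size $m=\lfloor n/2\rfloor$. On the first fold, compute the least squares estimate $\widehat\theta$ and its residual sum of squares $\mathrm{RSS}$. Put $r=\|\widehat\theta-\theta\|$. Given the first fold, a held-out residual satisfies
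$$
\mathbb E\,e^{i\omega(Y-X^\top\widehat\theta)}=e^{-r^2\omega^2/2}\,\mathbb E\,e^{i\omega\varepsilon}.
$$
We correct each Fourier feature for this first-stage bias. Wornbard et al. (2026) correct kernel features of estimated residuals to first order. Under our centered Gaussian design the first-order term vanishes, and all higher orders combine into the factor above. Inverting it is a sample-split version of the deconvolution proposed by El Karoui and Purdom (2018). For deconvolution with vanishing noise, see Durot and Mukherjee (2024).

Let $K_\lambda$ be the function with Fourier transform $\kappa_\lambda(\omega)=(1-\omega^2)_+^3e^{\lambda\omega^2/2}$, and let $K_{\lambda,h}(x)=K_\lambda(x/h)/h$. Set
$$
\widehat r^{\,2}=\frac{p\,\mathrm{RSS}}{(m-p)^2},\qquad L=\tfrac12\log p,\qquad h=\widehat r/\sqrt L .
$$
Let $F_m$ be the empirical distribution function of the second-fold residuals. Define $\widehat F_{\rm db}$ as $K_{L,h}*F_m$ clipped to $[0,1]$, with $\widehat F_{\rm db}=F_m$ if $\widehat r=0$.

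**Theorem 3 (Debiased rate).** *The estimator $\widehat F_{\rm db}$ runs in polynomial time. For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, for $2\le p\le n/4$, every $\theta$ and every $F\in\mathcal F$,*
$$
d_W(\widehat F_{\rm db},F)\le C_\gamma\sqrt{\frac{p}{n\log p}}
$$
*with probability at least $1-\gamma$. If $F\in\mathcal F_b$, the same bound holds for $d_K$.*

For $n^a\le p\le n/4$, Theorems 2 and 3 determine the polynomial-time minimax rate for $d_W$ on $\mathcal F$ and for $d_K$ on $\mathcal F_b$. It is $n^{-o(1)}\sqrt{p/n}$ under Assumption 1, and it is $\sqrt{p/(n\log n)}$ under Assumption 2.

### 4.2 Arbitrary noise

Without moment or density assumptions, we refit the regression at each evaluation point:
$$
\widehat\theta_t\in\arg\min_\vartheta\sum_{i=1}^n|Y_i-t-X_i^\top\vartheta|,\qquad
\widehat F_{\rm lad}(t)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i-X_i^\top\widehat\theta_t\le t\}.
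$$
Each evaluation solves one linear program. The construction is related to the regression quantile function of Bassett and Koenker (1982).

**Theorem 4 (Distribution-free Kolmogorov rate).** *There is an absolute constant $C$ such that $\mathbb E\,d_K(\widehat F_{\rm lad},F)\le C\sqrt{p/n}$ for $1\le p\le n$, every $\theta$ and every distribution $F$.*

**Remark 1 (Unknown covariance).** Both estimators are unchanged by invertible linear transformations of the covariates. Theorems 3 and 4 therefore hold for $X\sim N(0,\Sigma)$ with any unknown nonsingular $\Sigma$.

### 4.3 Comparison with exhaustive search

The next bound serves only to show that the obstruction in Theorem 2 is computational. We make no claim that its exponent is optimal.

**Proposition 1.** *For every $\gamma\in(0,1)$ there are a constant $C_\gamma$ and an estimator $\widetilde F$, with unrestricted running time, such that for $2\le p\le n/4$, every $\theta$ and every $F\in\mathcal F$,*
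$$
d_W(\widetilde F,F)\le C_\gamma\big\{(p\log n/n)^{3/5}+n^{-1/2}\big\}
$$
*with probability at least $1-\gamma$.*

The gap is polynomial whenever $n^a\le p\le n^{1-a}$. At $p=\lceil n^{1/7}\rceil$, for example, the noise law can be learned at rate $n^{-1/2}$. Under Assumption 1, the best polynomial-time exponent there is $3/7$.

## 5 Discussion

Under lattice hardness, the blur that least squares leaves in its residuals is essentially a limit for all efficient algorithms. Debiasing recovers a factor $\sqrt{\log n}$, and under Assumption 2 no more can be recovered.

The lower bounds are conditional, and they concern polynomially growing dimension. Three questions remain. First, for arbitrary noise in Kolmogorov distance, Theorems 2(B) and 4 differ by $\sqrt{\log n}$. Second, Corollary 1 does not cover exactly noiseless inliers observed with unlimited precision. That case needs another hard instance, because lattice basis reduction solves CLWE with exponentially small noise (Song et al., 2021). Third, our upper bounds use the Gaussian design, and we do not know which other designs allow the logarithmic gain.

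## A Guide to appendix

Appendix B collects notation and standard facts. Appendix C proves Theorem 1. Appendix D derives Theorem 2 and Corollary 1 from it. Appendix E proves Theorems 3 and 4 and Proposition 1, and uses no hardness assumption.

## B Notation and background

| Notation | Meaning |
|---|---|
| $\varphi,\ \Phi,\ G$ | Standard normal density, distribution function and variable |
| $F^{(r)}$ | Distribution function of $\varepsilon+rG$, with $G$ independent of $\varepsilon$ |
| $\mathbb P_n,\ P$ | Sample average and population average |
| $C$ | An absolute constant, which may change between occurrences |
| $O_P$ | Order in probability, uniformly over the admissible $n,p,\theta,F$ |

**(B1) Poisson summation.** We have $\Theta_\rho(x)=1+2\sum_{j\ge1}e^{-2\pi^2\rho^2j^2}\cos(2\pi jx)$. In particular, $|\Theta_\rho-1|\le3e^{-2\pi^2\rho^2}$ for $\rho\ge1$.

**(B2) Gaussian matrices.** Let $\mathbf X$ be an $n\times p$ standard Gaussian matrix with $p\le n$. Then $\mathbb E\|\mathbf X\|_{\rm op}\le\sqrt n+\sqrt p$, and $\mathbb P(\|\mathbf X\|_{\rm op}>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). For a fixed unit vector $v$, the variable $1/\{v^\top(\mathbf X^\top\mathbf X)^{-1}v\}$ is $\chi^2_{n-p+1}$ (Muirhead, 1982, Section 3.2). Chernoff's bound gives $\mathbb P(\chi_p^2<p/4)\le e^{-p/4}$.

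**(B3) VC classes.** Let $\mathcal H$ be a class of sets of VC dimension $d\ge1$, and let $\xi_i$ be independent random signs. For any fixed points $x_i$ and weights $w\in\mathbb R^n$,
$$
\mathbb E\sup_{H\in\mathcal H}\Big|\sum_i\xi_iw_i\mathbf 1_H(x_i)\Big|\le C\sqrt d\,\|w\|.
$$
This follows from Dudley's inequality and the bound $(2/\eta)^{Cd}$ on the $\eta$-covering numbers of $\mathcal H$ in $L^2(Q)$, applied with $Q\propto\sum_iw_i^2\delta_{x_i}$ (Vershynin, 2018, Chapter 8).

**(B4) Empirical distribution functions.** If $F_m$ is based on $m$ draws from $F$, then $\mathbb E\|F_m-F\|_\infty\le Cm^{-1/2}$. Jensen's and Markov's inequalities also give
$$
\mathbb E\|F_m-F\|_1\le m^{-1/2}\int\sqrt{F(1-F)}\le4m^{-1/2}\Big(\int x^4\,dF\Big)^{1/4}.
$$

## C Correctness of the reduction

For a matrix $\mathbf X\in\mathbb R^{n\times p}$, define
$$
M=I_n+\frac{\mathbf X\mathbf X^\top}n,\qquad U=\sigma^2M^{-1},\qquad V=\frac{\sigma^2}n\Big(I_p+\frac{\mathbf X^\top\mathbf X}n\Big)^{-1}.
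$$
The next lemma is a form of Gaussian conjugacy. Related decompositions are used to handle side information about LWE secrets (Brakerski and Döttling, 2020; Kim et al., 2023).

**Lemma 1 (Residual coordinates).** *Fix $\mathbf X$, and let $S\sim N(0,V)$ and $R\sim N(0,U)$ be independent. Define $\theta$ and $\boldsymbol\varepsilon$ by (1). They are independent, with laws $N(0,\sigma^2I_p/n)$ and $N(0,\sigma^2I_n)$. The map $(S,R)\mapsto(\theta,\boldsymbol\varepsilon)$ is a linear bijection, and $\mathbf X\theta+\boldsymbol\varepsilon=MR$ identically.*

*Proof.* From $M\mathbf X=\mathbf X(I_p+\mathbf X^\top\mathbf X/n)$ we get $\mathbf XV=U\mathbf X/n$. Therefore
$$
\begin{aligned}
\operatorname{Cov}(\boldsymbol\varepsilon,\theta)&=U\mathbf X/n-\mathbf XV=0,\\
\operatorname{Cov}(\theta)&=V+\mathbf X^\top U\mathbf X/n^2=(I_p+\mathbf X^\top\mathbf X/n)V=\sigma^2I_p/n,\\
\operatorname{Cov}(\boldsymbol\varepsilon)&=U+\mathbf XV\mathbf X^\top=UM=\sigma^2I_n.
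\end{aligned}
$$
The image law is nondegenerate, so the map is invertible. The last identity follows by substitution. ∎

*Proof of Theorem 1.* Let $(W_i,z_i)_{i\le n}$ be the input. The algorithm has four steps. If it aborts, it returns a fixed data set.

**Step 1: make the secret Gaussian.** We pad the secret and hide it by a random rotation, a device also used by Gupte et al. (2022). Put $\tau^2=4k/p$ and draw $T\ge0$ with $T^2\sim\tau^2\chi_p^2$. Abort if $T^2<k$. By (B2), this has probability at most $e^{-p/4}$.

Append $p-k$ independent standard normal coordinates to each $W_i$, giving $\widetilde W_i\in\mathbb R^p$. Compute
$$
\widetilde z_i=z_i+\sqrt{T^2-k}\;\widetilde W_{i,k+1}\pmod1 .
$$
Then $\widetilde z_i=\widetilde W_i^\top\widetilde S+e_i\pmod 1$, where $\widetilde S=(\sqrt k\,u,\sqrt{T^2-k},0,\dots,0)$ has norm $T$. Draw a Haar orthogonal matrix $O$, and set $X_i=O\widetilde W_i$. Write $S_0=O\widetilde S$.

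For the analysis, consider an ideal process that does not abort here. When $T^2<k$, it takes $\widetilde S=(Tu,0,\dots,0)$ and defines $\widetilde z_i=\widetilde W_i^\top\widetilde S+e_i\pmod 1$. The two processes differ with probability at most $e^{-p/4}$.

In the ideal process, $S_0$ is rotation invariant with norm $T$, so $S_0\sim N(0,\tau^2I_p)$. Given $(O,T,u,e)$, the $X_i$ are i.i.d. $N(0,I_p)$. Hence $\mathbf X$, $S_0$ and $e$ are independent, and $\widetilde z=\mathbf XS_0+e\pmod1$. We analyze this process from now on.

**Step 2: adjust the covariance of the secret.** Abort if $\|\mathbf X\|_{\rm op}>3\sqrt n$, which has probability at most $e^{-n/2}$. Otherwise
$$
V\succeq\frac{\sigma^2}{10n}I_p\succ\tau^2I_p,\qquad U\succeq\frac{\sigma^2}{10}I_n .
$$
Draw $g\sim N(0,V-\tau^2I_p)$ and compute $z'=\widetilde z+\mathbf Xg\pmod1$. With $S=S_0+g$, we have $z'=\mathbf XS+e\pmod 1$. Given $\mathbf X$, the vector $S$ is $N(0,V)$ and independent of $e$.

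**Step 3: lift the labels to residuals.** We use the convolution sampler of Peikert (2010). Put $\rho=\sigma/4$ and draw $v\sim N(0,U-\rho^2I_n)$. Independently for each $i$, draw $R_i$ from $z_i'+\mathbb Z$, giving the point $x$ probability
$$
\varphi_\rho(x-v_i)/\Theta_\rho(x-v_i).
$$
The denominator is constant on $z'_i+\mathbb Z$, and these probabilities sum to one.

**Step 4: recover the responses.** Output $\mathbf X$ and $\mathbf Y=MR$.

The algorithm never uses $u$ or $q$, and all its steps take polynomial time.

**Analysis of the output.** Fix $\mathbf X$ with $\|\mathbf X\|_{\rm op}\le3\sqrt n$. Given $S=s$, the $z_i'$ are independent with densities $q(\cdot-X_i^\top s)$ on $[0,1)$. Since $q$ is periodic, the density of $R$ given $(s,v)$, at $x\in\mathbb R^n$, is
$$
\prod_{i=1}^nq(x_i-X_i^\top s)\,\frac{\varphi_\rho(x_i-v_i)}{\Theta_\rho(x_i-v_i)} .
$$
We have $\rho^2\ge3k\ge3\log n$. By (B1), both $|\Theta_\rho-1|$ and $|\Theta_\sigma-1|$ are at most $n^{-2}$.

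Bound the denominators from above and integrate over $v$. Write $f_V$ and $f_U$ for the centered Gaussian densities with covariances $V$ and $U$. The joint density of $(S,R)$ is then at least
$$
(1+n^{-2})^{-n}f_V(s)f_U(x)\prod_{i=1}^nq(x_i-X_i^\top s).
$$
Define $(\theta,\boldsymbol\varepsilon)$ by (1). The last product is $\prod_iq(\varepsilon_i)$. By Lemma 1, the density of $(\theta,\boldsymbol\varepsilon)$ is therefore at least
$$
\Big(\frac{Z_q}{1+n^{-2}}\Big)^n\ \prod_{j=1}^p\varphi_{\sigma/\sqrt n}(\theta_j)\ \prod_{i=1}^n\frac{\varphi_\sigma(\varepsilon_i)q(\varepsilon_i)}{Z_q}.
$$
Since $Z_q=\int_0^1q\,\Theta_\sigma\ge1-n^{-2}$, the prefactor is at least $(1-2n^{-2})^n\ge1-2/n$.

Thus the conditional law of $(\theta,\boldsymbol\varepsilon)$ is within total variation distance $2/n$ of $N(0,\sigma^2I_p/n)\otimes F_{\sigma,q}^{\otimes n}$, which does not depend on $\mathbf X$. Also $\mathbf Y=\mathbf X\theta+\boldsymbol\varepsilon$ by Lemma 1. Adding the two abort probabilities completes the proof. ∎

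## D Computational lower bounds

**Lemma 2 (Separation of the noise laws).** *Let $q=\Theta_{1/10}$, and let $F_1$ be the law of $\varepsilon/\sigma$ for $\varepsilon\sim F_{\sigma,q}$. For all large $\sigma$, the density of $F_1$ is at most $5\varphi$, we have $F_1\in\mathcal F_b$, and*
$$
\int_0^1|F_1-\Phi|\ge\frac1{40\sigma}.
$$

*Proof.* The density of $F_1$ is $\varphi(x)q(\sigma x)/Z_q$. Let $Q(x)=\int_0^x(q-1)$. This function is periodic, odd and bounded by one. Hence $x\mapsto\int_0^xQ$ is also periodic and bounded by one. For a fixed Schwartz function $f$, two integrations by parts give
$$
\int_{-\infty}^tf(x)\{q(\sigma x)-1\}\,dx=\frac{f(t)Q(\sigma t)}\sigma+O(\sigma^{-2}),
$$
uniformly in $t\le\infty$.

Take $t=\infty$, first with $f=\varphi$ and then with $f(x)=x^4\varphi(x)$. This shows that $Z_q=1+O(\sigma^{-2})$ and that $F_1$ has fourth moment $3+O(\sigma^{-2})$. Since $q\le q(0)<4$, its density is at most $5\varphi<2$ for large $\sigma$.

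The same expansion gives
$$
F_1(t)-\Phi(t)=\varphi(t)Q(\sigma t)/\sigma+O(\sigma^{-2}).
$$
Integration by parts and (B1) yield
$$
\int_0^1|Q|\ge\int_0^1Q(x)\sin(2\pi x)\,dx=\frac{e^{-2\pi^2/100}}{2\pi}>\frac18 .
$$
Since $\varphi\ge0.24$ on $[0,1]$, we obtain $\int_0^1|F_1-\Phi|\ge0.03/\sigma-O(\sigma^{-2})$. ∎

*Proof of Theorem 2.* Suppose that, for all large $n$, the loss is at most $\Delta_n$ with probability at least $2/3$, uniformly over $\theta$ and $F\in\mathcal F_b$. We construct an algorithm for $\mathrm{CLWE}(k,1/10)$.

We will choose $n=n(k)$ so that, for all large $k$ and with $\sigma=7\sqrt{kn/p}$,
$$
\log n\le k<p,\qquad \Delta_n\le\frac1{160\sigma}=\frac1{1120}\sqrt{\frac p{kn}}. \tag{2}
$$
Note that $7\sqrt k\le\sigma\le7\sqrt n$. Apply Theorem 1, divide the responses by $\sigma$, and run the estimator. Estimate $D=\int_0^1|\widehat F-\Phi|$ from $n^3$ independent uniform points. By Chebyshev's inequality, the error is below $1/(160\sigma)$ with probability $1-o(1)$. Accept if the estimate exceeds $1/(80\sigma)$.

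The estimator's guarantee holds for every $\theta$, and hence also for the random $\theta$ in Theorem 1. In the null case the noise law is $\Phi\in\mathcal F_b$, so $D\le1/(160\sigma)$ with probability at least $2/3-o(1)$. In the planted case Lemma 2 gives $D\ge3/(160\sigma)$ with probability at least $2/3-o(1)$. The acceptance probabilities therefore differ by at least $1/3-o(1)$. The total running time is at most $n^B$, where $B$ depends only on the time needed to compute $p_n$ and to evaluate $\widehat F$.

For (A), take $n=k^A$ with an integer $A>\max(1/a,1/\delta)$. Then (2) holds for large $k$, and the running time is polynomial in $k$. This contradicts Assumption 1.

For (B), take $n=2^{\lfloor k/A\rfloor}$ with an integer $A\ge\max(1,B/c_0)$. For large $k$ we have $\log n\le k\le2A\log n<p$. Thus (2) holds with $c=1/(1120\sqrt{2A})$. The running time is at most $2^{c_0k}$, which contradicts Assumption 2. ∎

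*Proof of Corollary 1.* Extra samples can be ignored, so we may assume $\delta\le\min(1,b)$. Given $k$, set
$$
p=k^{\lceil2/\delta\rceil},\qquad n=\lfloor p^{1-\delta}/\alpha^2\rfloor,\qquad\sigma=1/(4\alpha).
$$
Choose a fixed integer $c\ge 0$ such that $\beta=k^{-c}/10\le\zeta/n^2$. For large $k$ we have $\log(2n)\le k<p\le n$. Since $p^\delta\ge k^2$, we also have
$$
49k\cdot2n/p\le98/(k\alpha^2)\le\sigma^2 .
$$
Theorem 1 therefore turns $\mathrm{CLWE}(k,\beta)$ into $2n$ regression observations, up to total variation distance $o(1)$.

*Model (A).* In the planted case, for large $k$,
$$
\mathbb P(|\varepsilon|\le\beta)\ge\varphi_\sigma(\beta)\,\mathbb P(|G|\le1)/Z_q\ge1/(4\sigma)=\alpha .
$$
So the noise belongs to the model. Run the supposed algorithm on the first $n$ observations, and average $\cos\{2\pi(Y_i-X_i^\top\widehat\theta)\}$ over the others. Given $\theta$ and $\widehat\theta$, this average has variance at most $1/n$ and mean
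$$
e^{-2\pi^2\|\widehat\theta-\theta\|^2}\,\mathbb E\cos(2\pi\varepsilon).
$$
The density of $\varepsilon\bmod1$ is $q\Theta_\sigma/Z_q=(1+o(1))q$, uniformly. In the null case the mean is therefore $o(1)$, whatever $\widehat\theta$ is. In the planted case it is at least $e^{-4\pi^2/100}-o(1)>0.6$ whenever $\|\widehat\theta-\theta\|\le1/10$. Thresholding at $1/3$ solves CLWE in time polynomial in $k$, a contradiction.

*Model (B).* Use the same test, but give the algorithm the rounded responses. The null analysis is unchanged. In the planted case, let $\varepsilon_i'$ be the integer nearest to $\varepsilon_i$, and let $Y_i'=X_i^\top\theta+\varepsilon_i'$. Then $\mathbb P(\varepsilon_i'=0)\ge\alpha$ and $\mathbb E|\varepsilon_i-\varepsilon_i'|\le2\beta$.

By (B2), $\|\theta\|\ge1$ with probability $1-o(1)$. For such $\theta$, (B1) shows that $X_i^\top\theta/\zeta\bmod1$ has density at most $2$. Hence
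$$
\mathbb P\big(\lfloor Y_i/\zeta\rfloor\ne\lfloor Y_i'/\zeta\rfloor\mid\theta\big)\le4\beta/\zeta\le4/n^2 .
$$
With probability $1-o(1)$, the algorithm's input thus coincides with a sample from model (B). The same contradiction follows.

*Upper bound.* Let $r=\|\widehat\theta_0-\theta\|$, with $\widehat\theta_0$ as in Section 4.2. If $r>\zeta$, inequality (4) below gives $\alpha\varphi(1)\le D_1$. By Lemma 5 and Markov's inequality, this has probability at most $C\sqrt{p/n}/\alpha$. ∎

## E Analysis of the estimators

### E.1 The debiased estimator

**Lemma 3 (First-stage error).** *Let $F\in\mathcal F$ and $2\le p\le n/4$. Both $r$ and $\widehat r$ are $O_P(\sqrt{p/n})$. If the first-fold noise vector is zero, both vanish. Conditionally on any nonzero value of that vector, $r^2/\widehat r^{\,2}=1+O_P(p^{-1/2})$.*

*Proof.* Here $\mathbf X$ and $\boldsymbol\varepsilon$ refer to the first fold. We have $\widehat\theta-\theta=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\boldsymbol\varepsilon$, and RSS is the squared distance from $\boldsymbol\varepsilon$ to the column space of $\mathbf X$. This settles the case $\boldsymbol\varepsilon=0$.

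The ratio $r^2/\mathrm{RSS}$ is unchanged by rescaling $\boldsymbol\varepsilon$, and by applying the same orthogonal matrix to $\mathbf X$ and $\boldsymbol\varepsilon$. By rotation invariance of $\mathbf X$, its conditional law is the same for every nonzero $\boldsymbol\varepsilon$. We may therefore compute this law with $\boldsymbol\varepsilon\sim N(0,I_m)$.

In that case $\widehat\theta-\theta=(\mathbf X^\top\mathbf X)^{-1/2}g$, where $g\sim N(0,I_p)$, $\mathrm{RSS}\sim\chi^2_{m-p}$ and $\mathbf X$ are independent. By (B2),
$$
\frac{r^2}{\widehat r^{\,2}}\overset d=\frac{\chi_p^2}p\cdot\frac{m-p}{\chi^2_{m-p+1}}\cdot\frac{m-p}{\chi^2_{m-p}} .
$$
Each factor is $1+O_P(p^{-1/2})$, because $m-p\ge p$. Finally, $\mathrm{RSS}\le\|\boldsymbol\varepsilon\|^2=O_P(m)$ bounds $\widehat r$, and hence $r$. ∎

**Lemma 4 (Kernel bounds).** *For every real $\lambda$, we have $\int K_\lambda=1$ and*
$$
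\int(1+|x|)|K_\lambda(x)|\,dx\le C(1+|\lambda|)^2e^{|\lambda|/2}.
$$

*Proof.* The function $\kappa_\lambda$ is twice continuously differentiable and supported on $[-1,1]$. By the Cauchy–Schwarz inequality and Plancherel's identity, the displayed integral is at most
$$
C\Big(\int(1+x^4)K_\lambda^2\Big)^{1/2}\le C(\|\kappa_\lambda\|_2+\|\kappa_\lambda''\|_2).
$$
Differentiating $\kappa_\lambda$ gives the bound. Also $\int K_\lambda=\kappa_\lambda(0)=1$. ∎

*Proof of Theorem 3.* Given the first fold, the second-fold residuals are i.i.d. from $F^{(r)}$. If the first-fold noise vector is zero, (B4) gives the result.

Otherwise $\widehat r>0$ almost surely. Put $\lambda=L(1-r^2/\widehat r^{\,2})$, which is $O_P(1)$ by Lemma 3. Comparing Fourier transforms shows that $K_{L,h}*\varphi_r=K_{\lambda,h}$. Hence
$$
K_{L,h}*F_m-F=K_{L,h}*(F_m-F^{(r)})+(K_{\lambda,h}*F-F). \tag{3}
$$

By Young's inequality, Lemma 4 and (B4), the first term is
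$$
O_P\big((1+L)^2p^{1/4}n^{-1/2}\big)=O_P\big(\sqrt{p/(n\log p)}\big)
$$
in both $L^1$ and $L^\infty$.

Every distribution function satisfies $\|F(\cdot-x)-F\|_1=|x|$. The $L^1$ norm of the second term in (3) is therefore at most
$$
h\int|x||K_\lambda(x)|\,dx=O_P\big(\sqrt{p/(n\log p)}\big).
$$
If $F\in\mathcal F_b$, then $\|F(\cdot-x)-F\|_\infty\le2|x|$, and the same bound holds in $L^\infty$. Clipping increases neither loss.

For the running time, note that
$$
\int_{-\infty}^xK_L=\frac12+\frac1{2\pi}\int_{-1}^1\kappa_L(\omega)\frac{\sin\omega x}\omega\,d\omega .
$$
Setting the output to $0$ below $-n$ and to $1$ above $n$ adds $O(n^{-3})$ to either loss. It then suffices to evaluate these integrals to accuracy $n^{-3}$. Quadrature does so in polynomial time for $|x|\le n^5$. For larger $|x|$, Lemma 4 shows that the value is within $O(n^{-4})$ of $0$ or $1$. ∎

### E.2 Least absolute deviations

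Let $\mathcal H$ be the class of open and closed halfspaces in the variable $(X,\varepsilon)\in\mathbb R^{p+1}$. Its VC dimension is $p+2$. Define
$$
D_0=\sup_{H\in\mathcal H}|(\mathbb P_n-P)\mathbf 1_H|,\qquad D_1=\sup_{H\in\mathcal H}\|(\mathbb P_n-P)(X\mathbf 1_H)\|.
$$

**Lemma 5 (Uniform deviations).** *For $p\le n$ and every $F$, we have $\mathbb ED_0+\mathbb ED_1\le C\sqrt{p/n}$.*

*Proof.* For $D_0$, use symmetrization and (B3).

For $D_1$, let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^p$ points. Symmetrization gives
$$
\mathbb ED_1\le\frac4n\,\mathbb E\max_{v\in\mathcal N}J_v,\qquad J_v=\sup_{H\in\mathcal H}\Big|\sum_i\xi_i(v^\top X_i)\mathbf 1_H(X_i,\varepsilon_i)\Big|.
$$
Condition on the data. By (B3), $\mathbb E_\xi J_v\le C\sqrt p\,\|\mathbf X\|_{\rm op}$. By the bounded differences inequality, $J_v-\mathbb E_\xi J_v$ is sub-Gaussian with variance proxy at most $\|\mathbf X\|_{\rm op}^2$. Hence $\mathbb E_\xi\max_vJ_v\le C\sqrt p\,\|\mathbf X\|_{\rm op}$. Now apply (B2). ∎

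*Proof of Theorem 4.* Fix the sample and $t$, and let $r=\|\theta-\widehat\theta_t\|$. If $r=0$, then $|\widehat F_{\rm lad}(t)-F(t)|\le D_0$.

Otherwise put $G=X^\top(\theta-\widehat\theta_t)/r$. Under $P$, this is standard normal and independent of $\varepsilon$. The convex function $s\mapsto\mathbb P_n|\varepsilon-t+sG|$ is minimized at $s=r$. So, for all but finitely many $s\in(0,r)$, its derivative exists and satisfies
$$
\mathbb P_n\{G\operatorname{sign}(\varepsilon-t+sG)\}\le0 .
$$
The sign is a difference of two halfspace indicators, so the corresponding population average is at most $2D_1$. Integrating over $G$ shows that this population average equals $2\int\varphi((x-t)/s)\,dF(x)$. Letting $s\uparrow r$ gives
$$
\int\varphi\Big(\frac{x-t}r\Big)\,dF(x)\le D_1 . \tag{4}
$$
Since $\Phi(-|x|)\le e^{-x^2/2}/2\le2\varphi(x)$, it follows that
$$
|F^{(r)}(t)-F(t)|\le\int\Phi(-|x-t|/r)\,dF(x)\le2D_1 .
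$$
Also $|\widehat F_{\rm lad}(t)-F^{(r)}(t)|\le D_0$.

Thus $d_K(\widehat F_{\rm lad},F)\le D_0+2D_1$, and Lemma 5 completes the proof. ∎

### E.3 Exhaustive search

*Proof of Proposition 1.* Put $\eta=\sqrt{p\log n/n}$, and let $\psi$ be the characteristic function of $F$. Let $\widehat\psi_\vartheta(\omega)$ be the first-fold average of $e^{i\omega(Y-X^\top\vartheta)}$.

There is $A=A(\gamma)$ such that, with probability at least $1-\gamma/2$, the least squares estimate satisfies $\|\widehat\theta-\theta\|\le A\eta$ and
$$
\sup_{\|\vartheta-\theta\|\le1,\ |\omega|\le n^2}\Big|\widehat\psi_\vartheta(\omega)-\psi(\omega)e^{-\omega^2\|\vartheta-\theta\|^2/2}\Big|\le A\eta . \tag{5}
$$
The first claim follows from Lemma 3. For (5), apply Hoeffding's inequality on an $n^{-5}$-net of the index set, which has $n^{O(p)}$ points. The function inside the absolute value has Lipschitz constant at most $(n^2+1)(\mathbb P_m+P)(|\varepsilon|+\|X\|)=O_P(n^{5/2})$, so the bound extends off the net.

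If $A\eta>1/2$, output the point mass at zero. Its loss is at most $2$, which proves the claim in this case.

Otherwise let $\mathcal B$ be the closed ball of radius $A\eta$ around $\widehat\theta$. Choose $\widetilde\theta\in\mathcal B$ to minimize
$$
\Gamma(\vartheta)=\sup_{|\omega|\le n^2}\ \sup_{\vartheta'\in\mathcal B}\big\{|\widehat\psi_{\vartheta'}(\omega)|-|\widehat\psi_\vartheta(\omega)|\big\}.
$$
Let $\widetilde F$ be the empirical distribution function of the second-fold residuals at $\widetilde\theta$, and now write $r=\|\widetilde\theta-\theta\|$.

On the event above, $\theta\in\mathcal B$, $r\le2A\eta\le1$ and $\Gamma(\widetilde\theta)\le\Gamma(\theta)\le2A\eta$. Using (5) again,
$$
|\psi(\omega)|(1-e^{-r^2\omega^2/2})\le\min(4A\eta,\ r^2\omega^2/2),\qquad|\omega|\le n^2 .
$$
Apply Plancherel's identity and split the integral at $|\omega|=\eta^{-1/2}$ and $|\omega|=n^2$:
$$
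\|F^{(r)}-F\|_2^2=\frac1{2\pi}\int\frac{|\psi(\omega)|^2(1-e^{-r^2\omega^2/2})^2}{\omega^2}\,d\omega\le C_\gamma(\eta^{5/2}+n^{-2})\le 2C_\gamma\eta^{5/2}.
$$
For $T>0$, coupling $\varepsilon$ with $\varepsilon+rG$ gives
$$
\int_{|t|>T}|F^{(r)}-F|\le\mathbb E\big[r|G|\,\mathbf 1\{|\varepsilon|+r|G|>T\}\big]\le Cr/T^2 .
$$
Take $T=\eta^{-1/10}$ and use the Cauchy–Schwarz inequality on $[-T,T]$. After enlarging $C_\gamma$,
$$
\|F^{(r)}-F\|_1\le C_\gamma\big(T^{1/2}\eta^{5/4}+\eta T^{-2}\big)=2C_\gamma\eta^{6/5}.
$$
Finally, (B4) and Markov's inequality give $\|\widetilde F-F^{(r)}\|_1\le C_\gamma n^{-1/2}$ with conditional probability at least $1-\gamma/2$. The triangle inequality completes the proof. ∎
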